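# The Limits of Local Splitting: Few Bounded-Arity Parts Cannot Achieve Submodular Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that evaluate conjunctive queries in submodular-width time divide the answers into parts and use one tree decomposition per part. The Guanaco algorithm does this by enforcing global uniformity, and may split any relation it has computed, however wide. We ask whether splitting relations of bounded arity could suffice, and show unconditionally that it cannot.

For every $k\ge2$ we construct a query with binary relations, whose graph $H$ has $2^{O(k)}$ vertices, and databases with arbitrarily large relation size $N$. Whenever the answers are covered by at most $N^k$ parts, each defined by arbitrary constraints of arity at most $k$, some part has a bag with at least $N^{\mathsf{subw}(H)+k}$ tuples in every tree decomposition. If the number of parts is independent of $N$, then $O(k^7)$ vertices suffice. On the latter queries, Guanaco restricted to splitting relations of arity at most $k$ accepts databases that have no answers, for every size threshold with exponent below $\mathsf{subw}(H)+k$.

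## 1 Introduction

**Background.** A conjunctive query can be evaluated by choosing a tree decomposition of its hypergraph $H$ and computing a relation for each bag. It is often faster to divide the answers into parts first, and to choose a decomposition for each part. Marx's *submodular width* $\mathsf{subw}(H)$ [18] is an exponent that this method can always approach. Existing work differs in which relations it is prepared to split.

- Some algorithms split only the input. Alon, Yuster, and Zwick [6] separate heavy from light vertices, which achieves the submodular width of every cycle. Joglekar and Ré [15] use logarithmically many degree classes. Input partitioning is also used to maintain queries under updates [3].

- The general algorithms also split intermediate results. These include Marx's algorithm, PANDA [4], PANDAExpress [5], and Jaguar [2]. The Guanaco algorithm of Abo Khamis and Chen [1] makes this its organizing principle. After each join it restores *global uniformity*, splitting until maximum and average degrees are close in every computed relation.

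- The work closest to ours is that of Bringmann and Gorbachev [9]. By computer search, they show that input degrees achieve the submodular width on all graphs with at most seven vertices. They also find an eight-vertex graph of submodular width $9/4$ whose degree-based width is at least $25/11$. On that graph, they recover the exponent $9/4$ by splitting tuples of vertices.

This last separation concerns one partitioning rule. It leaves open that a better rule on the input would do, or a rule that inspects pairs or triples of input tuples. We therefore ask: *is there a constant $k$ such that splitting relations of arity at most $k$ always achieves the submodular width?*

**Contributions.** We show that there is no such constant, even for graph queries.

- For every $k\geq 2$ there is a graph $H$ with $2^{O(k)}$ vertices for which $N^k$ parts of arity $k$ cannot bring the bag size below $N^{\mathsf{subw}(H)+k}$ (Theorem 5.4(a)). The parts may overlap and may be chosen with unlimited computation.

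- For a constant number of parts, which is what Guanaco produces, the same holds for a graph with $O(k^7)$ vertices (Theorem 5.4(b)). In this regime the arity must grow polynomially with the query.

- On that graph, Boolean Guanaco gives a wrong answer if it splits only relations of arity at most $k$ (Theorem 6.1).

To our knowledge, no earlier separation from submodular width covers arbitrary partitioning rules, even on input relations. Our bounds concern the method of using one tree decomposition per part. They are not lower bounds for all algorithms.

The proof combines several known ideas. We use the cylinder-intersection bound of Babai, Nisan, and Szegedy [8]. We also use the simplex removal lemma [13, 19], whose application to such problems appears in [17]. Our circuit is masked in the spirit of private circuits [14], by the linear map of the hypergraph product [20]. Its two families of solutions are compared through their intersection, as in witness-indistinguishability arguments [11]. Lanzinger, Merkl, and Suciu [16] likewise turn information inequalities into width bounds by extending a core graph.

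## 2 Preliminaries

We follow the notation of [1]. We write $f\upharpoonright S$ for the restriction of a map $f$ to $S$, and apply this elementwise to sets of maps.

### 2.1 Tree decompositions

A *tree decomposition* $(T,\chi)$ of a graph $H=(V,E)$ assigns a bag $\chi(t)\subseteq V$ to each node of a tree $T$. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. We use two standard facts. Every clique lies in a bag. Also, if $tt'$ is an edge of $T$, then $\chi(t)\cap\chi(t')$ meets every path of $H$ from a vertex occurring on one side of $tt'$ to a vertex occurring on the other.

### 2.2 Submodular width

A *polymatroid* is a monotone submodular set function that vanishes on $\emptyset$. We have
$$\mathsf{subw}(H)=\sup_g\ \min_{(T,\chi)}\ \max_{t}\ g(\chi(t)),$$
where $g$ ranges over the polymatroids on $V$ with $g(e)\le1$ for all $e\in E$.

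We will use the following *clique bound*. If $|S|\ge2$ and a polymatroid $h$ is at most $2$ on each pair from $S$, then $h(S)\le|S|$. To see this, divide $S$ into pairs and at most one triple, and use $2h(abc)\le h(ab)+h(bc)+h(ca)$.

### 2.3 Configurations

A *configuration* $C$ on $V$ consists of some *realized* sets $S\subseteq V$ and, for each, a relation $F_S$ of maps defined on $S$. Its *arity* is the largest size of a realized set. The set $\mathrm{Answers}(C)$ contains the maps $f$ on $V$ with $f\upharpoonright S\in F_S$ for every realized $S$. A set $\mathcal C$ of configurations *represents* $C$ if the union of their answer sets is $\mathrm{Answers}(C)$.

Relative to $H$, define
$$\mathrm{cost}(C)=\min_{(T,\chi)}\ \max_t\ |\mathrm{Answers}(C)\upharpoonright\chi(t)|,$$
where the minimum is over tree decompositions of $H$. The leaves of a Guanaco execution give the following benchmark.

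**Proposition 2.1** ([1, Sections 4 and 5]). *Fix $H$ and $\delta>0$. Every configuration whose realized sets are the edges of $H$, and whose relations have size at most $N$, is represented by a constant number of configurations of cost at most $N^{\mathsf{subw}(H)+\delta}$.*

**Note 2.2.** Joins, projections, and semijoins preserve the answer set. Suppose that a procedure starts from binary relations, performs these operations freely, and splits only relations of arity at most $k$, where $k\ge2$. The answers on each branch are then those of a configuration of arity at most $k$. So it suffices to bound the cost of such configurations.

A *$k$-local test* on a family of variables is a product of $\{0,1\}$-valued functions, each depending on at most $k$ of the variables. We allow a test to be random, provided that it is independent of its argument. Expectations include this randomness.

## 3 Intuition

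Let $\mathbb F$ be a field with $q$ elements, and consider the system
$$xy=o=xy',\qquad x\in\mathbb F,\quad y,y',o\in\mathbb F^2.$$
It has two families of solutions. When $x\neq0$ we have $y=y'$, and $(x,o)$ takes about $q^3$ values. When $x=0$ the vectors $y,y'$ are unrelated, and $(x,y,y')$ takes $q^4$ values.

No single polymatroid reflects both counts. Measured in base $q$, each of $(x,y,o)$ and $(x,y',o)$ has size $3$, so submodularity gives
$$h(x,o)+h(x,y,y')\le 6<3+4.$$
Suppose that every tree decomposition must pay for one of these two sets, after padding that equalizes the exponents $3$ and $4$. Then the submodular width is below the exponent of the cost. To achieve it, an algorithm has to separate the two families.

Here the test $x=0$ separates them. In Section 4 we replace $x$ and $y'-y$ by quantities that are spread over many variables. The equations remain local, but every local test behaves almost identically on the two families. In Section 5 we build a graph whose decompositions offer the required choice.

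## 4 Hiding circuit

Fix integers $k,r\ge2$ and a prime $q$, and let $\mathbb F=\mathbb F_q$.

### 4.1 Syndromes

Let $n\in\{1,2\}$. Let $I$ be a disjoint union $I_0\cup\dots\cup I_k$, where $|I_0|=n$ and $|I_l|=r$ for $l\ge1$. Put $I^-=I\setminus I_0$. A *layered matrix* $A\in\mathbb F^{I\times I^-}$ has

- the identity in block $I_l\times I_l$, for $1\le l\le k$;
- an arbitrary matrix $A_l$ in block $I_l\times I_{l+1}$, for $0\le l<k$;
- zeros elsewhere.

The entries of the $A_l$ are the *free* entries. The rows in $I^-$ form a unitriangular matrix, so $A$ is injective.

For $x=(x_0,\dots,x_k)\in\mathbb F^I$, define the *syndrome*
$$\sigma(A,x)=\sum_{l=0}^k(-1)^lA_0\cdots A_{l-1}x_l\ \in\mathbb F^n.$$
For fixed $A$, this is a surjective linear function of $x$. It vanishes on the image of $A$, as the sum telescopes. By comparing dimensions, $\sigma(A,x)=0$ holds exactly when $x$ is in the image of $A$.

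*Level $l$* of the pair $(A,x)$ consists of the rows of $A$ and of $x$ indexed by $I_l$. We regard the $k+1$ levels as $k+1$ variables. A $k$-local test on them can be written as $\phi=\prod_{l=0}^k\phi_l$, where $\phi_l$ ignores level $l$. Put
$$\eta=2q^{\,2-r/2^{k+1}}.$$

**Lemma 4.1.** *Let $(A,x)$ be uniformly random, and let $\phi$ be a $k$-local test on its levels. For every $s\in\mathbb F^n$,*
$$\big|\mathbb E[\phi\mid\sigma(A,x)=s]-\mathbb E[\phi]\big|\le\eta.$$

*Proof.* By averaging, we may assume that $\phi$ is fixed. Let $\psi$ be a nontrivial additive character of $\mathbb F$. Since $\sigma$ is uniform,
$$\mathbb E[\phi\mid\sigma=s]-\mathbb E[\phi]=\sum_{\theta\ne0}\psi(-\theta s)\,\mathbb E[\phi\,\psi(\theta\sigma)],$$
where $\theta$ ranges over row vectors in $\mathbb F^n$.

Fix $\theta\neq0$. Only the last summand of $\sigma$ involves level $k$. Absorb the characters of the other summands into $\phi_k$, which remains bounded by $1$ in absolute value. What is left is $\Psi=\psi(\pm\theta A_0\cdots A_{k-1}x_k)$.

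Applying Cauchy–Schwarz once per level, as in [8], gives
$$\Big|\mathbb E\Big[\Psi\prod_l\phi_l\Big]\Big|^{2^{k+1}}\le\ \mathbb E\prod_{\omega\in\{0,1\}^{k+1}}\Psi_\omega.$$
Here each level is sampled twice independently. The factor $\Psi_\omega$ uses sample $\omega_l$ of level $l$, and is conjugated when $\sum_l\omega_l$ is odd.

By multilinearity, the product is $\Psi$ evaluated at the differences of the samples, and these differences are uniform. Its expectation is therefore $\Pr[\theta A_0\cdots A_{k-1}=0]$. A nonzero row times a uniform matrix with $r$ columns is uniform, so this probability is at most $kq^{-r}$. Summing over $\theta$ gives the bound $q^2(kq^{-r})^{1/2^{k+1}}\le\eta$. ∎

Lemma 4.1 is useful only when $r$ is exponential in $k$. A weaker, one-sided statement holds for every $r\geq 2$. It rests on the *simplex removal lemma* [13, 19], which we use in the following form. For each $\alpha>0$ there is $c=c(k,\alpha)>0$ such that, if a $(k+1)$-partite $k$-uniform hypergraph with parts of size $s$ has at least $\alpha s^k$ pairwise edge-disjoint simplices, then it has at least $cs^{k+1}$ simplices. A simplex is a set of $k+1$ vertices all of whose $k$-subsets are edges.

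**Lemma 4.2.** *Fix $m\geq1$ and $\delta>0$. There is $\delta'>0$ such that the following holds for all large $q$. Take $m$ independent uniform pairs $(A,x)$, and for each $l$ treat their $l$th levels together as one variable. If a $k$-local test $\phi$ on these $k+1$ variables has $\mathbb E[\phi\mid\text{all syndromes are }0]\ge\delta$, then $\mathbb E[\phi]\ge\delta'$.*

*Proof.* The conditioning does not change the distribution of the matrices. Since $r\ge n$, with probability $1-O(1/q)$ all products $A_0\cdots A_{l-1}$ in all $m$ pairs have rank $n$. Consider such matrices.

The $l$th summands of the $m$ syndromes form an element $s_l$ of $\Gamma=\mathbb F^{nm}$. It is a surjective linear function of the $m$ vectors $x_l$. Choose a complement of its kernel, so that these vectors are described by $s_l$ and a kernel component.

Now fix the test, the matrices, and the kernel components. Then $(s_0,\dots,s_k)$ is uniform on $\Gamma^{k+1}$, and the conditioning says exactly that $\sum_l s_l=0$. For large $q$, by averaging, with probability at least $\delta/3$ the matrices have the stated ranks and $\phi$ accepts at least $(\delta/3)|\Gamma|^k$ zero-sum tuples.

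In that case, form a hypergraph on $k+1$ copies of $\Gamma$. Its edges avoiding part $l$ are the $k$-tuples accepted by $\phi_l$, so its simplices are the tuples accepted by $\phi$. Zero-sum simplices are edge-disjoint, because any $k$ coordinates determine the last. By the removal lemma, $\phi$ accepts at least a fraction $c(k,\delta/3)$ of all tuples. Take $\delta'=c(k,\delta/3)\,\delta/3$. ∎

### 4.2 The circuit and its targets

Let $A$ be a layered matrix with $n=1$ and row set $I$. Let $B$ be one with $n=2$ and row set $J$. Our system of equations is
$$xy^\top+AR+LB^\top\;=\;\Phi\;=\;xy'^\top+AR'+L'B^\top. \tag{1}$$
Here $x\in\mathbb F^I$, $\;y,y'\in\mathbb F^J$, $\;R,R'\in\mathbb F^{I^-\times J}$, $\;L,L'\in\mathbb F^{I\times J^-}$, and $\Phi\in\mathbb F^{I\times J}$. We group the scalar variables as follows:

- $W$ contains the entries of $x$ and the free entries of $A$ and $B$;
- $Z$ contains the entries of $y,R,L$, and $Z'$ those of $y',R',L'$;
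- $O$ contains the entries of $\Phi$.

Thus $|O|=|I||J|$ and $|Z|=2|I||J|-2|I|$.

Each entry on either side of (1) is a sum of at least three monomials of degree at most two, in which no variable is repeated. Compute it by its own formula, which forms each quadratic monomial with a multiplication gate and then adds the monomials one at a time. The two formulas for entry $(i,j)$ share the output wire $\Phi_{ij}$.

The *wires* of the circuit are the variables above and the intermediate results. Let $G$ be the set of gates. A gate $\gamma$ has input wires $a_\gamma,b_\gamma$ and an output wire $c_\gamma$. A *solution* assigns field elements to the wires so that every gate is correct. It also assigns to each gate the pair of its input values.

We define a list of *targets* $X_j$, each with a *dimension* $d_j$.

| Target $X_j$ | Dimension $d_j$ |
|---|---|
| $W\cup O$ | $\lvert W\rvert+\lvert O\rvert$ |
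| $W\cup Z\cup Z'$ | $\lvert W\rvert+2\lvert Z\rvert-\lvert O\rvert+1$ |
| $\{\gamma\}$, for each gate $\gamma$ | $2$ |
| $\{a_\gamma,b_\gamma\}$, for each gate $\gamma$ | $2$ |

**Lemma 4.3.** *Let $h$ be a polymatroid on the wires and gates. Suppose that $h$ is at most $2$ on every pair of wires, and on every pair consisting of a gate and one of its three wires. Then some target has $h(X_j)\le d_j-1/(3|G|+2)$.*

*Proof.* Put $\xi=1/(3|G|+2)$, and suppose that $h(X_j)>d_j-\xi$ for all $j$. For a gate $\gamma$ with inputs $a,b$ and output $c$, submodularity gives
$$h(abc)\le h(\gamma)+3(2-h(\gamma))<2+2\xi.$$
Hence $h(abc)-h(ab)<3\xi$. So adding $c$ to any set that contains $a$ and $b$ increases $h$ by less than $3\xi$.

By the clique bound, $h(W\cup Z)$ and $h(W\cup Z')$ are at most $|W|+|Z|$. Adding the wires of each side of (1) in the order of computation yields
$$h(W\cup Z\cup O)+h(W\cup Z'\cup O)\le2|W|+2|Z|+3|G|\xi.$$
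By submodularity and monotonicity, the left side is at least
$$h(W\cup O)+h(W\cup Z\cup Z')>2|W|+2|Z|+1-2\xi.$$
This contradicts the choice of $\xi$. ∎

### 4.3 Distributions on solutions

We define two distributions. In both, $A,B,y,R,L$ and a matrix $K\in\mathbb F^{I^-\times J^-}$ are uniform. All random choices are independent.

- For $\mu$, choose uniform $x\in\mathbb F^I$ and $\beta\in\mathbb F^{J^-}$, and set
$$y'=y+B\beta,\qquad R'=R+KB^\top,\qquad L'=L-AK-x\beta^\top.$$
- For $\nu$, choose uniform $\alpha\in\mathbb F^{I^-}$ and $z\in\mathbb F^J$, and set
$$x=A\alpha,\qquad y'=y+z,\qquad R'=R+KB^\top-\alpha z^\top,\qquad L'=L-AK.$$

In each case, substitution shows that the two sides of (1) agree. So each choice determines a solution.

Conditioning $\mu$ on $\sigma(A,x)=0$ amounts to setting $x=A\alpha$ with $\alpha$ uniform. Conditioning $\nu$ on $\sigma(B,z)=0$ amounts to setting $z=B\beta$ with $\beta$ uniform. Replacing $K$ by $K+\alpha\beta^\top$ turns the second description into the first. Hence *the two conditional distributions are equal*, and we call this common distribution $\rho$.

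Finally, let $\mu^*$ be $\mu$ conditioned on $\sigma(A,x)\ne0$.

**Lemma 4.4.** *For each target $X_j$ there is $\lambda_j\in\{\mu,\mu^*,\nu\}$ under which every assignment to $X_j$ has probability at most $4q^{-d_j}$.*

*Proof.* For $W\cup O$, take $\mu^*$. The variables $W$ are uniform on a fraction $1-1/q$ of their possible values. Given them, $x$ and the columns of $A$ span $\mathbb F^I$. So the linear map $(y,R)\mapsto xy^\top+AR$ is onto, and $\Phi$ is uniform.

For $W\cup Z\cup Z'$, take $\nu$. Since $A$ is injective, these variables determine all of the random choices. The number of field elements chosen is
$$(|W|-1)+|Z|+|J|+(|I|-1)(|J|-2)=|W|+2|Z|-|O|+1.$$

For the other targets, take $\mu$. Each of $W\cup Z$ and $W\cup Z'$ is then uniform. A monomial takes each value with probability at most $2/q$, and so does a sum of independent monomials. The two inputs of a gate depend on disjoint sets of variables, so they are independent. Each pair of values thus has probability at most $4q^{-2}$. ∎

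The next theorem says that local tests cannot separate these distributions. We write $\lambda^m$ for $m$ independent samples from $\lambda$.

**Theorem 4.5.** *Fix $m\geq 1$. Let $\phi$ be a $k$-local test on the wires and gates of $m$ copies of the circuit, and let $\lambda\in\{\mu,\mu^*,\nu\}$.*

*(a) We have $\mathbb E_{\lambda^m}[\phi]\ge\mathbb E_{\rho^m}[\phi]-2m\eta$.*

*(b) For each $\delta>0$ there is $\delta''>0$, independent of $q$ and $\phi$, such that for all large $q$, if $\mathbb E_{\rho^m}[\phi]\ge\delta$ then $\mathbb E_{\lambda^m}[\phi]\ge\delta''$.*

*Proof.* In $\mu$, fix all choices except $(A,x)$. Then $y'$ and $R'$ are constant, and row $i$ of $L'$ depends only on row $i$ of $(A,x)$. The same is true of every wire and gate in the two formulas for $\Phi_{ij}$. So each wire and each gate depends on at most one level, and $\phi$ becomes a $k$-local test on the levels of $(A,x)$.

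In $\nu$, fix all choices except $(B,z)$. Then $x$ and $L'$ are constant, while $y'_j$ and column $j$ of $R'$ depend only on row $j$ of $(B,z)$. The same is true of every wire and gate in the formulas for $\Phi_{ij}$. So $\phi$ becomes a $k$-local test on the levels of $(B,z)$.

For (a), first let $m=1$. By Lemma 4.1, the expectations of $\phi$ differ by at most $\eta$ within each of the pairs $(\mu,\rho)$, $(\mu,\mu^*)$, and $(\nu,\rho)$. For general $m$, change one copy at a time from $\rho$ to $\lambda$, treating the other copies as randomness of the test.

For (b), Lemma 4.2 gives a positive lower bound under $\mu^m$ and under $\nu^m$. Under $\mu^m$, some syndrome vanishes with probability at most $m/q$. Hence $\mathbb E_{(\mu^*)^m}[\phi]\ge\mathbb E_{\mu^m}[\phi]-m/q$. ∎

## 5 Separating graph

We now build a graph $H$ in which choosing a tree decomposition amounts to choosing a target. Put
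$$m=(3|G|+2)(4k+3),\qquad d=1+\max_jd_j.$$

The vertices of $H$ are the following.

- There are $m$ copies of each wire and of each gate. We write $X^{(m)}$ for the set of all copies of members of $X$.
- Each gate copy has two *proxy* vertices.
- There is a set $D$ of $md$ padding vertices. For each $j$, fix $D_j\subseteq D$ of size $m(d-d_j)$.
- Let $V^-$ be the set of vertices listed so far. For each $j$ there is a new set $Y_j$ of $2|V^-|$ vertices. Put $Y=\bigcup_jY_j$.

Let $U$ consist of $D$ and all wire copies. If $X_j$ is a set of wires, put $Q_j=D_j\cup X_j^{(m)}$. If $X_j=\{\gamma\}$, let $Q_j$ consist of $D_j$ and the proxies of all copies of $\gamma$.

The edges of $H$ are the following.

- Each of $U$ and $Y$ is a clique.
- Each gate copy is adjacent to its three wires and its two proxies.
- Every vertex of $Y_j$ is adjacent to every vertex of $Q_j$.

This graph is connected and does not depend on $q$. Put
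$$\Omega_j=Y\cup D_j\cup X_j^{(m)},\qquad \Lambda=|Y|+md.$$

We first bound the width.

**Lemma 5.1.** *We have $2\,\mathsf{subw}(H)\le\Lambda-4k-1$.*

*Proof.* Let $g$ be a polymatroid that is at most $2$ on every edge. By scaling, it suffices to find a decomposition on whose bags $g$ is at most $\Lambda-4k-1$.

By subadditivity, the polymatroid $h(X)=g(X^{(m)})/m$ satisfies the hypothesis of Lemma 4.3. So some $j$ has $g(X_j^{(m)})\le md_j-(4k+3)$. The clique bound for $Y$ and for $D_j$ then gives $g(\Omega_j)\le\Lambda-4k-3$.

Let $\Pi$ be the set of proxies in $Q_j$, which may be empty. Take a star with central bag $\Omega_j$. Give it a leaf $\Omega_j\cup\{p\}$ for each $p\in\Pi$, and one more leaf $V\setminus(Y_j\cup\Pi)$. The last leaf covers the edges that avoid $Y_j\cup\Pi$, and the other bags cover the rest. Any vertex in two leaves lies in $\Omega_j$, so this is a tree decomposition.

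Every vertex lies on an edge, so it has value at most $2$. Each proxy leaf therefore has value at most $\Lambda-4k-1$. The last leaf has value at most $(|Y|-|Y_j|)+2|V^-|=|Y|$, which is smaller. ∎

Call a set $S\subseteq V$ *blocking* if $Y\subseteq S$ and, for some $j$, the set $S$ meets every path in $H-Y$ from $Q_j$ to $U$. Paths with one vertex are included. Supersets of blocking sets are blocking.

**Lemma 5.2.** *Every tree decomposition of $H$ has a blocking bag.*

*Proof.* Walk in the tree from a bag containing $Y$ to a bag containing $U$. Let $t$ be the last node on this path with $Y\subseteq\chi(t)$. If $t$ ends the path, then $\chi(t)\supseteq Y\cup U$ is blocking.

Otherwise, the bag of the next node $t'$ omits a vertex of some $Y_j$. This vertex occurs only on the $t$ side of $tt'$, so every vertex of $Q_j$ occurs on that side. Every vertex of $U$ occurs on the other side. Hence $\chi(t)$ meets every path from $Q_j$ to $U$. ∎

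We next define the input configuration $C_q$, whose realized sets are the edges of $H$. Gate copies take values in $\mathbb F^2$, and all other vertices take values in $\mathbb F$. When a gate copy has value $(a,b)$, its five edges require that

- its first input wire and first proxy have value $a$;
- its second input wire and second proxy have value $b$;
- its output wire has value $a+b$ or $ab$, according to the type of the gate.

All other edges carry the full relation. Every relation thus has exactly $N=q^2$ tuples.

An answer of $C_q$ amounts to $m$ solutions of the circuit and arbitrary values on $Y\cup D$. By choosing the latter uniformly and independently, we regard each distribution $\lambda^m$ as a distribution on answers.

**Lemma 5.3.** *Suppose that $\mathcal A\subseteq\mathrm{Answers}(C_q)$ has probability at least $\delta$ under each of $\mu^m$, $(\mu^*)^m$, and $\nu^m$. Then $|\mathcal A\upharpoonright S|\ge4^{-m}\delta q^\Lambda$ for every blocking set $S$.*

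*Proof.* Let $j$ witness that $S$ is blocking. We claim that the values of an answer on $S$ determine its values on $\Omega_j$.

The set $S$ contains $Y$ and $Q_j\cap U$, which proves the claim when $X_j$ is a set of wires. When $X_j=\{\gamma\}$, consider a copy of $\gamma$. Since $S$ meets every path from a proxy through this copy to a wire, it contains the copy itself, or both of its proxies, or all three of its wires. Each alternative determines the value of the copy.

By Lemma 4.4, the probability of any assignment to $\Omega_j$ under $\lambda_j^m$ is at most
$$q^{-|Y|-m(d-d_j)}\,(4q^{-d_j})^m=4^mq^{-\Lambda}.$$
Thus $|\mathcal A\upharpoonright S|\ge|\mathcal A\upharpoonright\Omega_j|\ge4^{-m}\delta q^\Lambda$. ∎

These lemmas and Theorem 4.5 give the main result.

**Theorem 5.4.** *Let $k\ge2$, and let $\mathcal C$ be a set of configurations of arity at most $k$ that represents $C_q$. Suppose that one of the following holds.*

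*(a) $r=2^{k+1}(2k+3)$ and $|\mathcal C|\le N^k$. In this case $H$ has $2^{O(k)}$ vertices.*

*(b) $r=2$ and $|\mathcal C|\le p$, for a fixed constant $p$. In this case $H$ has $O(k^7)$ vertices.*

*If $q$ is large enough in terms of $k$ (and of $p$ in case (b)), then some $C\in\mathcal C$ has $|\mathrm{Answers}(C)\upharpoonright S|\ge N^{\mathsf{subw}(H)+k}$ for every blocking set $S$. In particular,*
$$\mathrm{cost}(C)\ge N^{\mathsf{subw}(H)+k}.$$

*Proof.* Choose $C\in\mathcal C$ whose answer set $\mathcal A$ has probability at least $1/|\mathcal C|$ under $\rho^m$. In every answer of $C_q$, each proxy equals a wire. Treating the values on $Y\cup D$ as randomness, membership in $\mathcal A$ is therefore a $k$-local test on the $m$ circuits.

In case (a) we have $\eta=2q^{-2k-1}$. By Theorem 4.5(a), the set $\mathcal A$ has probability at least $q^{-2k}-4mq^{-2k-1}$ under each of the three distributions in Lemma 5.3. In case (b), Theorem 4.5(b) bounds these probabilities below by a positive constant. In both cases they are at least $q^{-2k}/2$ for large $q$.

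For large $q$ and every blocking $S$, Lemmas 5.3 and 5.1 now give
$$|\mathcal A\upharpoonright S|\ \ge\ \tfrac12\,4^{-m}q^{\Lambda-2k}\ \ge\ q^{\Lambda-2k-1}\ \ge\ q^{2\,\mathsf{subw}(H)+2k}=N^{\mathsf{subw}(H)+k}.$$
The bound on the cost follows from Lemma 5.2.

It remains to count vertices. Their number is polynomial in $k$ and $r$, which settles (a). When $r=2$, the dimension $d$ and the numbers of wires, gates, and targets are all $O(k^2)$. Hence $m=O(k^3)$, $|V^-|=O(k^5)$, and $|Y|=O(k^7)$. ∎

## 6 Boolean case

The configuration $C_q$ has answers, so a Boolean algorithm might stop before it meets the expensive part. We show that this does not rescue a bounded-arity version of Guanaco.

We recall the algorithm from [1]. It has parameters $\epsilon>0$ and $w^+\ge1$, and $M$ denotes the size of the largest input relation. It interleaves three operations.

1. It establishes *$\pi$-consistency*. That is, it realizes all subsets of realized sets by projection, and performs semijoins until $F_T\upharpoonright S=F_S$ for all realized $S\subseteq T$. Empty configurations are discarded.
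2. It looks for realized sets $S\subseteq T$ such that the maximum number of extensions in $F_T$ of a tuple of $F_S$ exceeds $M^\epsilon$ times the average. It then splits $F_S$ in two, by comparing each tuple's number of extensions with a threshold.
3. It realizes a new union $S\cup T$ by a join, provided that a degree bound certifies a size of at most $M^{w^+}$.

A branch that ends with a nonempty configuration and no permitted join returns *yes*.

Call an execution *$k$-local* if it uses operation 2 only when $|S|\le k$. It may skip any split, and the set $T$ is unrestricted. No relation ever has more than $M^{w^+}$ tuples. The potential argument of [1, Section 4] bounds the number of splits between consecutive joins, whichever pairs are chosen. Each branch has at most $2^{|V|}$ joins. So the size of the execution tree is bounded in terms of $H$, $\epsilon$, and $w^+$ alone.

**Theorem 6.1.** *Let $k\geq2$, let $H$ be the graph of Theorem 5.4(b), and fix $\epsilon>0$ and $1\le w^+<\mathsf{subw}(H)+k$. There are arbitrarily large configurations with graph $H$ that have no answers, but on which every $k$-local execution returns yes. Moreover, every such execution has an accepting branch on which no tree decomposition has all of its bags realized.*

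*Proof.* We combine $C_q$ with a parity obstruction of constant size, of the kind used in [10, 7, 12].

For a nonblocking set $S$, define a component $\kappa(S)$ of $H-S$ as follows. If $Y\not\subseteq S$, it is the component containing $Y\setminus S$. Otherwise it is the component containing $U\setminus S$, which is nonempty because $S$ is not blocking.

If $S\subseteq T$ are nonblocking, then $\kappa(T)\subseteq\kappa(S)$. This is immediate unless $Y\subseteq T$ and some $Y_j$ has a vertex $v\notin S$. In that case, there is a path from $Q_j$ to $U$ that avoids $T$, and it connects $v$ to $\kappa(T)$ in $H-S$.

Fix a vertex $v_0$. For $u\in V$, consider the edge labelings $\zeta\in\mathbb F_2^E$ with
$$\sum_{e\ni v}\zeta(e)=[v=v_0]+[v=u]\qquad\text{for all }v\in V.$$
They form an affine space, which is nonempty because $H$ is connected. View each labeling as the map that sends a vertex to the labels of its incident edges.

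For nonblocking $S$, let $P_S$ be the restriction of this space to $S$, for any $u\in\kappa(S)$. The choice of $u$ is irrelevant, since flipping the labels along a path in $\kappa(S)$ moves $u$ and changes no edge at $S$. Consequently,
$$P_T\upharpoonright S=P_S\qquad\text{for all nonblocking }S\subseteq T.\tag{2}$$

Edges of $H$ are nonblocking. Let the input relation on an edge $e$ be $F_e\times P_e$, where $F_e$ is the relation of $C_q$ and each vertex now takes a pair of values. Then $M=\Theta(q^2)$. An answer would give an edge labeling whose sum is odd at $v_0$ and even at every other vertex. This is impossible, so the input has no answers.

Consider a $k$-local execution. We claim that each of its relations is the product of a relation on first coordinates and an affine space, possibly empty, on second coordinates. Projections, semijoins, and joins preserve this form. The nonempty fibers of a projection of an affine space all have the same size. So in a $\pi$-consistent configuration, the number of extensions of a tuple depends only on its first coordinates. Splits therefore preserve the form too, and they inspect only first coordinates.

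Route each $f\in\mathrm{Answers}(C_q)$ down the execution tree, choosing at each split the side that contains its restriction. Stop when a join realizes a blocking set, or when the branch ends. Until a blocking set is realized, the relation on each realized $S$ contains $\{f\upharpoonright S\}\times P_S$. This holds initially, and by (2) each operation preserves it. So the route never meets an empty configuration.

The answers that stop at a given node are those of a configuration of arity at most $k$. These configurations represent $C_q$, and their number is bounded independently of $q$. By Theorem 5.4(b), for large $q$ there is a node whose answers have at least $q^{2(\mathsf{subw}(H)+k)}>M^{w^+}$ restrictions to every blocking set.

Suppose that this node realizes a blocking set $S\cup T$ by a join. The first factor of the join contains all of those restrictions. The second factor is nonempty, because $P_S$ and $P_T$ agree on $S\cap T$ by (2). The join would then have more than $M^{w^+}$ tuples, which is impossible.

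The node therefore ends a branch with a nonempty configuration and no realized blocking set. This branch returns yes, and by Lemma 5.2 it realizes no tree decomposition. ∎

**Note 6.2.** Starting from binary relations, $i$ rounds of pairwise joins produce arity at most $2^{i+1}$. On these graphs, a correct execution must therefore still be splitting after $\Omega(\log|V|)$ such rounds.

## 7 Conclusion

Guanaco approaches the submodular width with a constant number of parts of unrestricted arity. We have shown that, for a suitable graph query, restricting the arity to $k$ adds at least $k$ to the exponent, even when $N^k$ arbitrarily chosen parts are allowed. Three questions remain open.

*The required arity.* Our lower bounds on the arity are $\Omega(|V|^{1/7})$ in the setting of Theorem 5.4(b) and $\Omega(\log|V|)$ in that of Theorem 5.4(a). Is arity $\Omega(|V|)$ ever necessary?

*A multiplicative gap.* Our gap is additive, and it is small relative to the width. Is there a constant $c>1$ such that, for every $k$, some query needs exponent $c\cdot\mathsf{subw}(H)$ with a constant number of parts of arity $k$?

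*The number of alternations.* Note 6.2 counts rounds of pairwise joins. If arbitrarily many joins within the size threshold are allowed between two phases of splitting, we do not know whether a constant number of phases suffices.
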